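# Minimizing the Maximal Loss Optimally: How, and Why Not Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz and Wexler (2016) turn any online learner with mistake bound $C$ into an ensemble whose loss is at most $\epsilon$ on each of $m$ training examples. Their reduction uses $O((C+m\log m)/\epsilon)$ oracle calls and $O(\log(m)/\epsilon)$ predictors. We determine the optimal number of calls for this task, up to a universal constant, jointly in $m$, $C$ and $\epsilon$. It is $C/\epsilon+m\sqrt{C/\epsilon}$ when $C\le 1/\epsilon$, and $m/\epsilon$ when $1/\epsilon\le C\le m^{0.99}$. For $C=m$ and fixed $\epsilon$ it is $m\log m/\log\log m$. The algorithm that attains these rates returns a smaller ensemble and never returns an incorrect one. The matching lower bound holds for every randomized black-box reduction, even one that rewinds the learner and weights its predictors arbitrarily.

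## 1 Introduction

Let $(x_1,y_1),\ldots,(x_m,y_m)$ be a training set, and let $h_w$ be a predictor with parameters $w\in\mathcal W$. Write $\ell_i(w)=\ell(w,x_i,y_i)\in[0,1]$ for its loss on example $i$. A small average loss leaves room for failure on rare examples. To exclude this, we look for an ensemble $w_1,\ldots,w_k$ with

$$
\max_{i\in[m]}\ \frac1k\sum_{j=1}^k \ell_i(w_j)\ \le\ \epsilon. \tag{1}
$$

The Focused Online Learning (FOL) algorithm of Shalev-Shwartz and Wexler (2016) builds such an ensemble from any online learner whose cumulative loss never exceeds $C$. We measure cost in *calls*, where a call is one loss evaluation or one step of the learner. Their main theorem states that FOL achieves (1) with probability $1-\delta$, using $O((C+m\log(m/\delta))/\epsilon)$ calls and $k=O(\log(m/\delta)/\epsilon)$ predictors. This leaves three questions:

1. Are $\log(m)/\epsilon$ passes over the data needed, even when the learner is very good?
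2. Must the ensemble, and hence the prediction time, grow with $m$?
3. What is the best that any reduction can do?

Throughout, $m\ge3$, $C\ge1$, $0<\epsilon\le0.49$, and $\log$ is in base 2. The answers involve the quantities

$$
\lambda=\min\{1,\sqrt{\epsilon C}\},\qquad L=\log(2+\epsilon m),\qquad J=1+\frac{L}{\log(2+mL/C)},
$$

$$
k^*=\frac{\lambda J}{\epsilon},\qquad T^*=\frac C\epsilon+mk^*. \tag{2}
$$

We prove the following.

1. An algorithm achieves (1) with certainty, using $O(T^*)$ calls in expectation.
2. Its ensemble has $O(k^*)$ members. For classification with $C\le m^{0.99}$, this is a constant.
3. Every black-box reduction needs $\Omega(T^*)$ calls, even if it may fail with probability $1/3$.

The table lists some special cases, omitting constant factors.

| | Calls | Ensemble size |
|---|---|---|
| FOL, constant $\delta$ | $(C+m\log m)/\epsilon$ | $\log(m)/\epsilon$ |
| This paper, $C\le1/\epsilon$ | $C/\epsilon+m\sqrt{C/\epsilon}$ | $\sqrt{C/\epsilon}$ |
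| This paper, $1/\epsilon\le C\le m^{0.99}$ | $m/\epsilon$ | $1/\epsilon$ |
| This paper, $C=m$, fixed $\epsilon$ | $m\log m/\log\log m$ | $\log m/\log\log m$ |
| This paper, $C\ge m\log m$, fixed $\epsilon$ | $C$ | $\log m$ |

Since $J\le1+L$, our bounds are never of larger order than those of FOL. At high accuracy the gain is polynomial. For example, with constant $C$ and $\epsilon=1/m$, the number of calls drops from $m^2\log m$ to $m^{3/2}$.

Section 2 explains how to attain $T^*$, and Section 3 explains why no reduction is faster. The proofs are in the appendices. We have not optimized constants.

## 2 How

Let $\Lambda(w)=(\ell_1(w),\ldots,\ell_m(w))$. As in FOL, a $p$ player chooses a distribution over the examples, and a $w$ player learns from examples drawn from it. Our assumption on the $w$ player is the same as in FOL.

**Definition 1 (Mistake bound).** An online learner has mistake bound $C$ if, whenever it is fed examples $i_1,i_2,\ldots$, it satisfies $\sum_t\ell_{i_t}(w_t)\le C$. Here $w_t$ is its predictor just before it receives example $i_t$.

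**Example 1.** Suppose $y_i\langle w^*,x_i\rangle\ge1$ for all $i$. With the zero-one loss, the Perceptron has mistake bound $C=\|w^*\|^2\max_i\|x_i\|^2$.

The $p$ player of FOL is a bandit algorithm that works with noisy estimates of $\Lambda(w)$. Ours works with occasional exact measurements. In each iteration, with probability $1/m$, it *audits* the current predictor by computing all of $\Lambda(w)$. This costs one call per iteration on average.

An audited predictor joins the ensemble if its $p$-weighted loss is at most a threshold $\gamma$ and none of its losses exceeds $\lambda$. The learner is never restarted. It therefore spends only $O(C/\gamma)$ expected iterations above the threshold during the entire run. Lowering $\gamma$ lengthens training but reduces the number of predictors we need, and $T^*$ balances these two costs.

It remains to choose $p$. Each example has a *slack* $s_i$, initially equal to a number $u$. When $w$ joins the ensemble, $s_i$ gains $\epsilon/2$ and loses $\ell_i(w)$. If all slacks are positive after $k\ge2u/\epsilon$ such updates, then (1) holds. To keep them positive we sample from

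$$
p_i(s)=\frac12\cdot\frac{s_i^{-a}}{\sum_{j}s_j^{-a}}+\frac12\cdot\frac{s_i^{-a-1}}{\sum_j s_j^{-a-1}}, \tag{3}
$$

for a suitable exponent $a$. The first term ensures that an accepted predictor uses only a small fraction of any example's slack. The second ensures that the barrier $\sum_i s_i^{-a}$ does not increase.

We call the method Audited Online Learning (AOL). Its parameters are specified in Section 2.3.

**Theorem 1.** *Run AOL with an online learner that has mistake bound $C$. It halts with probability one, and its output always consists of $k=\lceil52k^*\rceil$ predictors satisfying (1). The expected number of calls is $O(T^*)$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the number of calls is*

$$
O\!\left(T^*+\Big(\frac1\epsilon+\frac m\lambda\Big)\log\frac1\delta\right).
$$

The proof is in Appendix A. Since $\lambda\ge\sqrt\epsilon$, the coefficient of $\log(1/\delta)$ also improves on the $m/\epsilon$ of FOL when $\epsilon$ is small.

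We next turn the ensemble into a single prediction rule.

### 2.1 Classification

For the zero-one loss, (1) with $\epsilon=0.49$ says that every example is classified correctly by a strict majority of the ensemble.

**Corollary 1.** *For the zero-one loss, AOL finds a majority vote that is consistent with the training set. The vote has*

$$
k=O\!\left(1+\frac{\log m}{\log(2+m\log(m)/C)}\right)
$$

*members, and the expected number of calls is $O(C+mk)$.*

**Example 2.** In Example 1, suppose $x_i\in\mathbb R^d$ and $C\le m^{0.99}$. AOL finds a consistent majority of $O(1)$ halfspaces in expected time $O(md)$, which is linear in the input size. The guarantee of FOL is $O(\log m)$ halfspaces after $O(m\log m)$ Perceptron steps.

### 2.2 Convex Losses

Suppose $\ell(w,x,y)=\phi_y(h_w(x))$ with each $\phi_y$ convex. As with FOL, Jensen's inequality lets us average the predictions. For real-valued predictions we may also take their median, as in median boosting (Kégl, 2003).

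**Corollary 2.** *(a) The average of the predictors in Theorem 1 has loss at most $\epsilon$ on every example.*

*(b) For real-valued predictions, a median of predictors with loss at most $\epsilon$ on every example can be found with $O(C/\epsilon+m\log m)$ expected calls. If $C/\epsilon\le m^{0.99}$, then $O(m)$ expected calls and $O(1)$ predictors suffice.*

For (b), apply Theorem 1 with accuracy $0.49$ to the loss $1[\ell_i(w)>\epsilon]$, for which the learner has mistake bound $C/\epsilon$. More than half of the predictions on $x_i$ then lie in the interval $\{z:\phi_{y_i}(z)\le\epsilon\}$, and so does their median.

### 2.3 Pseudo-code

With $\lambda$ and $J$ as in Section 1, set

$$
\beta=13J,\quad a=\log\Big(2+\frac{\epsilon m}\lambda\Big),\quad u=2\lambda\beta,\quad k=\Big\lceil\frac{2u}\epsilon\Big\rceil,\quad \gamma=\frac\epsilon4\Big(\frac{\beta-1}{\beta+1}\Big)^{a+1}. \tag{4}
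$$

```
Audited Online Learning (AOL)

Input: the examples, the loss, ε, C, an online learner OLA
Initialization:
    s = (u, ..., u);  Ensemble = empty list;  w = OLA.initialize()
While Ensemble has fewer than k entries:
    With probability 1 - 1/m:                          (train)
        draw i from p(s);  w = OLA.step(x_i, y_i)
    Otherwise:                                         (audit)
        z = Λ(w)
        If z_i > λ for some i:
            w = OLA.step(x_i, y_i) for one such i
        Else if <p(s), z> ≤ γ:                         (accept)
            append w to Ensemble
            s_i = s_i + ε/2 - z_i for every i
Output: Ensemble
```

The distribution $p(s)$ changes only upon acceptance. An alias table (Vose, 1991) can then be rebuilt in $O(m)$ time, after which each draw takes $O(1)$ time. Counting a real power as one operation, the amortized overhead is $O(1)$ per call. In FOL it is $O(\log m)$.

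### 2.4 Related Work

The closest work is Shalev-Shwartz and Wexler (2016), from which we take the problem, the assumption on the learner, and the two-player view. We know of no later improvement to their bound in this black-box setting. Related game dynamics appear in sublinear classification (Clarkson, Hazan and Woodruff, 2012). They also appear in group distributionally robust optimization, where the high-probability and expected worst-group bounds again contain an $m\log m$ term (Haghtalab, Jordan and Zhao, 2022; Soma et al., 2022).

Bacchiocchi, Cesari and Colomboni (2026) show that the logarithm of the number of arms is unavoidable in high-probability bandit regret against adaptive adversaries. AOL is not subject to this limit, because it evaluates one predictor on many examples.

For convex Lipschitz losses on a Euclidean ball, Carmon et al. (2021) minimize the maximal loss with $\tilde O(m\epsilon^{-2/3}+\epsilon^{-8/3})$ first-order queries. Their assumptions and ours are incomparable.

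Several ingredients of AOL are known:

- More accurate weak hypotheses reduce the number of boosting rounds (Freund, 1995).
- Sampling, checking all constraints, and reweighting only after a successful check is the method of Clarkson (1995). Assadi, Karpov and Zhang (2019) use large reweighting factors to reduce its number of passes.
- The moving barrier is a scalar form of the one of Batson, Spielman and Srivastava (2012). Higher powers were used by Audibert and Bubeck (2010) and by Allen-Zhu, Liao and Orecchia (2015).
- Triggering a full pass by a coin flip is familiar from variance reduction (Kovalev, Horváth and Richtárik, 2020).

For fixed $\epsilon$, our upper bound can be viewed as the first two ideas, with all rounds charged to a single mistake budget. The barrier and the cap $\lambda$ give the sharp dependence on $\epsilon$. Our contribution is the rate (2), together with the proof that it is optimal.

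## 3 Why Not Faster

We first specify the algorithms to which the lower bound applies.

**Definition 2 (Black-box reduction).** An *instance* consists of $m$ examples, a loss with values in $[0,1]$, and a deterministic online learner with mistake bound $C$. A *reduction* is a randomized algorithm that knows $m,C,\epsilon$ and holds opaque names for states of the learner, starting with the initial state. In one call, it chooses any held state $w$ and an index $i$. It then obtains, as it prefers, either $\ell_i(w)$ or a fresh name for the state reached by feeding example $i$ to $w$. Finally it outputs a distribution $q$ over held states. It *succeeds* if $\max_i\mathbb E_{w\sim q}[\ell_i(w)]\le\epsilon$.

Both FOL and AOL are reductions. The definition also allows restarting, rewinding and copying the learner, as well as unequal weights. It does not cover methods that inspect the parameters $w$, or guarantees for other aggregation rules such as the median.

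**Theorem 2.** *There is a universal constant $c>0$ such that every reduction making at most $cT^*$ calls succeeds with probability at most $1/3$ on some instance. If $\min\{m,C\}\ge1/\epsilon$, the instance can be chosen to have the zero-one loss.*

Suppose a reduction succeeds with probability at least $2/3$ on every instance. Applying Theorem 2 to its truncation after $cT^*$ calls shows that it makes at least $cT^*/3$ expected calls on some instance. Thus the optimal expected number of calls is $\Theta(T^*)$ for every permitted failure probability between $0$ and $1/3$.

### 3.1 Sparse vs. Spread Ensembles

The proof, in Appendix B, combines three kinds of examples.

- *Needle examples.* Each predictor errs on one randomly placed example, which is expensive to find. No predictor can then receive weight above $\epsilon$. Carmon et al. (2021) hide the links of a chain in a similar way.
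- *Noise examples.* Each predictor makes rare independent errors. These force every successful ensemble to spread its weight over $\Omega(J/\epsilon)$ predictors. Random matrices were used to exclude sparse solutions by Klein and Young (2015).
- *Hidden examples.* A random subset of examples has error rate slightly above $2\epsilon$. Each is repaired once the learner is shown an error on it. Planting many such targets, so that one escapes detection, is in the spirit of Blum et al. (2017) and Bacchiocchi, Cesari and Colomboni (2026).

The factor $J$ comes from the interaction of the last two kinds. A reduction could protect itself against hidden examples by checking a small ensemble completely, but the noise examples rule out small ensembles. With too few calls, a typical example is left unchecked on half the weight of a spread ensemble. Some hidden example then goes unnoticed and violates the guarantee.

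### 3.2 The Size of the Ensemble

For the zero-one loss, $O(mC)$ calls suffice to find a single consistent predictor, by repeatedly searching for a mistake. Below this budget there is a trade-off between training cost and ensemble size.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $C\le\epsilon m^2$ and $T\le mC/400$. Suppose a reduction makes at most $T$ calls, outputs a distribution supported on at most $k$ states, and succeeds with probability greater than $1/3$ on every zero-one instance. Then*

$$
k\ \ge\ \frac c\epsilon\left(1+\frac{L}{\log(2+\epsilon T/C)}\right).
$$

The proof is in Appendix C. If $T=O(T^*)$, then $\epsilon T/C=O(2+mL/C)$, and the bound becomes $k=\Omega(k^*)$. In the range of Theorem 3, AOL therefore also has the smallest ensemble possible for its number of calls, up to a constant factor.

## A Proof of Theorem 1

### A.1 Background

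We use a standard martingale estimate.

**Lemma 1.** *Let $X_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, let $\mu_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$, and let $\tau>0$. Each of the following holds with probability at least $1-e^{-\tau}$, simultaneously for all $n$:*

$$
\text{(i)}\quad\sum_{t\le n}\mu_t\le2\sum_{t\le n}X_t+2\tau,\qquad\qquad\text{(ii)}\quad\sum_{t\le n}X_t\le2\sum_{t\le n}\mu_t+\tau.
$$

**Proof.** On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_{t\le n}(\mu_t/2-X_t)$ and $\exp\sum_{t\le n}(X_t-2\mu_t)$ are nonnegative supermartingales starting at 1. By Ville's inequality, each ever reaches $e^\tau$ with probability at most $e^{-\tau}$. ∎

### A.2 The $p$ player

Define $\Phi(s)=\sum_i(u/s_i)^a$. Initially $\Phi(s)=m$. Note that $a\ge1$ and $\epsilon\le\lambda$.

**Lemma 2.** *Suppose $s$ has positive entries and $\Phi(s)\le m$. Let $z\in[0,\lambda]^m$ satisfy $\langle p(s),z\rangle\le\gamma$, and put $s_i'=s_i+\epsilon/2-z_i$. Then $s'$ has positive entries and $\Phi(s')\le\Phi(s)$.*

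**Proof.** We first bound the relative change in each slack. The first term of (3) gives $p_i(s)\ge(u/s_i)^a/(2m)$. Since $2\gamma m\le\epsilon m\le\lambda2^a$,

$$
z_i\le\frac{\gamma}{p_i(s)}\le2\gamma m\Big(\frac{s_i}u\Big)^a\le\lambda\Big(\frac{2s_i}u\Big)^a.
$$

We also have $z_i\le\lambda$, and $\min\{1,x^a\}\le x$ for $x\ge0$. Therefore $z_i\le2\lambda s_i/u=s_i/\beta$.

Next, $\Phi(s)\le m$ gives $u/s_i\le m^{1/a}$. As $\epsilon/\lambda\le1$,

$$
\frac\epsilon\lambda\cdot\frac u{s_i}\le\Big(\frac{\epsilon m}\lambda\Big)^{1/a}\le2,
$$

so $\epsilon\le s_i/\beta$. Together these bounds give

$$
(1-1/\beta)s_i\le s_i'\le(1+1/\beta)s_i, \tag{5}
$$

and in particular $s_i'>0$.

By convexity of $x\mapsto x^{-a}$, followed by (5),

$$
(s_i')^{-a}-s_i^{-a}\le a(s_i')^{-a-1}\Big(z_i-\frac\epsilon2\Big)\le as_i^{-a-1}\left(\frac{z_i}{(1-1/\beta)^{a+1}}-\frac{\epsilon/2}{(1+1/\beta)^{a+1}}\right).
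$$

Let $Z=\sum_is_i^{-a-1}$. The second term of (3) gives $\sum_is_i^{-a-1}z_i\le2\gamma Z$. Summing over $i$ and using the value of $\gamma$ in (4),

$$
\Phi(s')-\Phi(s)\le au^aZ\left(\frac{2\gamma}{(1-1/\beta)^{a+1}}-\frac{\epsilon/2}{(1+1/\beta)^{a+1}}\right)=0.\qquad∎
$$

By induction the slacks stay positive. After $w_1,\ldots,w_k$ have been accepted, every $i$ satisfies

$$
\sum_{j=1}^k\ell_i(w_j)=u+\frac{k\epsilon}2-s_i<k\epsilon.
$$

This is (1). By (4), $k=\lceil52k^*\rceil$.

### A.3 The $w$ player

Call an iteration *good* if $\langle p(s),\Lambda(w)\rangle\le\gamma$ at its start, and *bad* otherwise. We apply Lemma 1 three times with $\tau=\ln(3/\delta)$, setting all variables to zero after termination. The three conclusions hold together with probability at least $1-\delta$.

*Bad iterations.* Let $X_t$ be the loss suffered by the learner in iteration $t$, or zero if it is not fed. Then $\sum_tX_t\le C$. In a bad iteration, $\mu_t\ge(1-1/m)\gamma\ge\gamma/2$. By (i), there are at most $4(C+\tau)/\gamma$ bad iterations.

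*Good iterations.* Let $X_t$ indicate that iteration $t$ is good and is an audit. Such an audit either accepts a predictor or feeds the learner an example with loss above $\lambda$. There are at most $k$ acceptances. The other outcome is impossible if $\lambda=1$, and otherwise occurs at most $C/\lambda=\lambda/\epsilon\le k$ times. Thus $\sum_tX_t\le2k$. Since $\mu_t=1/m$ in every good iteration, (i) bounds their number by $m(4k+2\tau)$.

*Audits.* The total number $I$ of iterations is therefore finite. Applying (ii) to the indicators of audits bounds their number by $2I/m+\tau$.

Each iteration makes at most one learner step, and each audit makes $m$ loss evaluations. The number of calls is thus at most

$$
3I+m\tau\ \le\ \frac{12(C+\tau)}\gamma+12mk+7m\tau. \tag{6}
$$

### A.4 Balancing the costs

Since $a+1\le2a$, $\beta-1\ge12J$ and $e^{1/3}<\sqrt2$,

$$
\frac1\gamma=\frac4\epsilon\Big(1+\frac2{\beta-1}\Big)^{a+1}\le\frac4\epsilon\,e^{a/(3J)}\le\frac4\epsilon\,2^{a/(2J)}. \tag{7}
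$$

In particular,

$$
\frac1\gamma\le\frac4\epsilon\,2^a=\frac8\epsilon+\frac{4m}\lambda. \tag{8}
$$

If $\lambda<1$, then $C/\lambda=\lambda/\epsilon$, and (8) gives $C/\gamma\le8T^*$.

If $\lambda=1$, then $a=L$. Put $R=2+mL/C$, so that $J\ge L/\log R$. Using $1\le\log R\le2\sqrt R$,

$$
2^{a/(2J)}\le\sqrt R\le\frac{2R}{\log R}\le2\Big(2+\frac{mJ}C\Big).
$$

By (7), $C/\gamma\le16T^*$.

Substituting these bounds and (8) into (6) shows that the number of calls is $O(T^*+(1/\epsilon+m/\lambda)\tau)$. Finally, $C\ge1$ and $\lambda^2\ge\epsilon$ imply $1/\epsilon+m/\lambda\le T^*$. This gives the stated tail bound. The algorithm does not depend on $\delta$, so it halts with probability one, and integrating the tail gives the bound on the expectation. ∎

## B Proof of Theorem 2

### B.1 A family of learners

Fix $N\ge1$, a scale $\sigma\in(0,1]$, a matrix $A\in\{0,1\}^{N\times m}$, and a set $H\subseteq[m]$ of *hidden* columns. The states of the learner are pairs $(v,U)$ with $v\in[N+1]$ and $U\subseteq H$. The initial state is $(1,\emptyset)$. The losses are

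$$
\ell_i(v,U)=\begin{cases}\sigma A_{v,i}&\text{if }v\le N\text{ and }i\notin U,\\0&\text{otherwise.}\end{cases}
$$

Feeding an example with zero loss leaves the state unchanged. Feeding an example $i$ with positive loss adds $i$ to $U$ if $i\in H$, and increases $v$ by one if $i\notin H$. On any sequence, the total loss is at most

$$
\sigma\cdot(N+\text{the number of nonzero columns in }H). \tag{9}
$$

When $\sigma=1$, this is the zero-one loss of a classifier that errs on exactly the indicated examples.

Every call can be simulated by *probing* at most one entry of $A$. The *transcript* consists of the reduction's internal randomness, the probes, and their answers. It determines all held states and the output.

Let $q_v$ be the output weight of states with first coordinate $v$. Let $F$ be the number of distinct probed entries that equal 1 and lie in columns outside $H$. Two facts follow from the transition rule.

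- Every held state has $v\le F+1$. In particular, if $F<N$ then $q$ is a distribution on $[N]$.
- If $i\notin H$, or if no probe of column $i$ returned 1, then the output has loss $\sigma\sum_{v\le N}q_vA_{v,i}$ on example $i$.

We draw $A$ at random from disjoint, independent blocks of columns, with zeros elsewhere. In a *needle block*, each row contains exactly one 1, placed uniformly and independently of the other rows. In a *noise block* of rate $\nu$, the entries are independent Bernoulli$(\nu)$ variables. To find a fixed hard instance, it suffices to bound the success probability under a distribution over instances.

**Lemma 3.** *Suppose the blocks outside $H$ are a needle block of $n$ columns and a noise block of rate $\nu$, with $\nu=0$ if the latter is absent. A reduction making at most $T$ calls has $\mathbb E F\le4T/n+\nu T$.*

**Proof.** A previously unprobed noise entry equals 1 with conditional probability $\nu$.

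Consider a new needle entry, in a row where fewer than $n/2$ needle entries have been probed. It equals 1 with conditional probability at most $2/n$, so such probes contribute at most $2T/n$. At most $2T/n$ rows receive $n/2$ or more probes, and each contains only one needle. ∎

### B.2 Needle examples

**Lemma 4.** *Suppose a reduction makes at most $T$ calls, where (a) $T\le C/(100\epsilon)$ or (b) $T\le m\lambda/(50\epsilon)$. Then it succeeds with probability at most $1/3$ on some instance. If $\min\{m,C\}\ge1/\epsilon$, this instance has the zero-one loss.*

**Proof.** Take $H=\emptyset$, a single needle block of $n$ columns, and $N=\lfloor C/\sigma\rfloor\ge C/(2\sigma)$. By (9), the mistake bound holds.

(a) If $m\ge1/\epsilon$, take $n=\lfloor1/(2\epsilon)\rfloor$ and $\sigma=1$. Otherwise take $n=1$ and $\sigma=2\epsilon$. In both cases $\sigma/n\ge2\epsilon$ and $nN\ge C/(8\epsilon)$.

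If $F<N$, the output's loss averaged over the block is $\sigma/n>\epsilon$. So success requires $F\ge N$. By Lemma 3 and Markov's inequality, this has probability at most $4T/(nN)\le0.32$.

(b) Take $n=m$ and $\sigma=\lambda$, and put $\kappa=\lambda/\epsilon\ge\sqrt2$. Since $\lambda^2\le\epsilon C$, we have $N\ge\kappa-1$.

If $F<N$, some row has weight at least $1/(F+1)$, so success requires $\lambda/(F+1)\le\epsilon$. Thus, whether or not $F<N$, success implies $F\ge\kappa-1\ge\kappa/4$. This has probability at most $16T/(m\kappa)\le0.32$. ∎

### B.3 Noise examples

From now on, let

$$
M=2+\epsilon m=2^L,\qquad n=\lfloor m/3\rfloor\ge m/5,\qquad g=\Big\lfloor\frac12+\frac1{4\epsilon}\Big\rfloor.
$$

Then $g\ge1$, and

$$
\tfrac18\le\epsilon g\le\tfrac12,\qquad(2g-1)\epsilon\le\tfrac12. \tag{10}
$$

When $M\ge4$, we also have $\epsilon m\ge M/2$ and $\epsilon n\ge M/10$.

**Lemma 5.** *There is a universal constant $M_0\ge4$ for which the following holds. Let $M\ge M_0$ and $N\le M^2/\epsilon$. Let $r\ge2$, and let $b\ge1$ be an integer with $r^b\le M^{0.01}$. Suppose $A$ contains a needle block and a noise block of rate $\nu=\epsilon/r$, each with $n$ columns. Then, with probability at least $0.9$, it has the following property.*

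**(P)** *If a distribution $q$ on $[N]$ satisfies $\sum_vq_vA_{v,i}\le\epsilon$ for every column $i$ of these two blocks, then every set of at most $bg$ rows has $q$-weight at most $1/2$.*

**Proof.** Property (P) is preserved when rows are deleted, so we may assume $N=\lfloor M^2/\epsilon\rfloor$. Since $b\le L/100$, we have $bg\le L/\epsilon$, and hence $bg\le N$.

Fix disjoint sets $G_1,\ldots,G_b$ of $g$ rows each. Say that a column *meets* them if it has a 1 in each set. Since $\nu g\le1$, a given noise column meets them with probability

$$
\big(1-(1-\nu)^g\big)^b\ge(\nu g/2)^b\ge(16r)^{-b}\ge r^{-5b}\ge M^{-0.05}.
$$

The number of choices of the sets is at most

$$
\binom Ng^b\le(eN/g)^{bg}\le(8eM^2)^{L/\epsilon}.
$$

The $n\ge M/(10\epsilon)$ noise columns are independent. Therefore, the probability that some choice is met by no noise column is at most

$$
\exp\left(\frac1\epsilon\Big(L\ln(8eM^2)-\frac{M^{0.95}}{10}\Big)\right).
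$$

This is at most $0.1$ if $M_0$ is large enough.

Suppose now that every choice is met, and let $q$ be as in (P). Sort its weights as $q_{(1)}\ge q_{(2)}\ge\cdots$. Every row has a needle, so $q_{(1)}\le\epsilon$. Let $G_j$ consist of the rows of ranks $(j-1)g+1,\ldots,jg$. A column meeting these sets shows that $\sum_{j=1}^bq_{(jg)}\le\epsilon$.

For $g\le t\le bg$ we have $q_{(t)}\le q_{(jg)}$, where $j=\lfloor t/g\rfloor$. Hence, by (10),

$$
\sum_{t=1}^{bg}q_{(t)}\le(g-1)q_{(1)}+g\sum_{j=1}^bq_{(jg)}\le(2g-1)\epsilon\le\frac12.\qquad∎
$$

### B.4 Hidden examples

Let $J_0\ge202$ be a sufficiently large universal constant. If $J\le J_0$, then $T^*\le C/\epsilon+J_0m\lambda/\epsilon$. If $C\ge mJ$, then $T^*\le2C/\epsilon$. In both cases Lemma 4 proves the theorem.

So assume $J>J_0$ and $C<mJ$. Since $L\ge J-1$, the choice of $J_0$ lets us assume that $M$ exceeds any fixed constant.

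**Parameters.** Set

$$
R=2+\frac{mL}C,\qquad b=\Big\lfloor\frac{J-1}{100}\Big\rfloor\ge\frac J{200},\qquad K=bg,\qquad T=\frac{nK}4.
$$

By (10), $T\ge mJ/(32000\epsilon)\ge T^*/64000$. It therefore suffices to treat reductions making at most $T$ calls.

The definition of $J$ gives $R^b\le M^{0.01}$. In particular, $b\le L/100$ and $mL/C\le R\le M^{0.01}\le\epsilon m$. Together with $C<mJ$ and (10), these yield

$$
L\le\epsilon C\le M(1+L)\le M^2,\qquad K\le\frac L{200\epsilon}\le\frac C{200}. \tag{11}
$$

**The instance.** Take $\sigma=1$ and $N=\lfloor C/2\rfloor\ge C/4$. Use three blocks of $n$ columns each: a needle block, a noise block of rate $\epsilon/R$, and the hidden block $H$.

Each hidden column is independently *active* with probability $\pi=1/(20R)$. An active column has independent Bernoulli$(\rho)$ entries, where $\rho=2.02\epsilon<0.99$. An inactive column is zero.

Since $R\ge\max\{2,m/C\}$, the expected number of active columns is at most $\min\{n,C\}/40$. Let $\mathcal V$ be the event that at most $\min\{n,C\}/2$ columns are active. Then $\Pr[\mathcal V]\ge0.95$. On $\mathcal V$, the learner has mistake bound $C$ by (9). We work with the unconditioned distribution until the last step.

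By (11), Lemma 5 applies with $r=R$, so (P) fails with probability at most $0.1$. By Lemma 3 and (11),

$$
\mathbb EF\le K+\frac\epsilon R\cdot\frac{nK}4\le\frac C{200}+\frac{\epsilon C}{mL}\cdot\frac m{12}\cdot\frac L{200\epsilon}\le\frac C{100}.
$$

Thus $\Pr[F\ge N]\le0.04$.

**Many columns are poorly checked.** Call a hidden column *quiet* if it was probed at most $K$ times and every answer was zero. Let $\mathcal Q$ be the event that all of the following hold:

- $F<N$;
- every set of at most $K$ rows has $q$-weight at most $1/2$;
- at least $n/4$ hidden columns are quiet.

This event is determined by the transcript.

At most $T/K=n/4$ columns are probed more than $K$ times. On $\mathcal V$, at most $n/2$ hidden columns are nonzero. Consequently, success together with $\mathcal V$, (P) and $F<N$ implies $\mathcal Q$.

**Some quiet column is likely to violate the guarantee.** Condition on a transcript in $\mathcal Q$, which fixes $q$. Given the internal randomness, this amounts to fixing the values of a specified set of entries of $A$. The hidden columns, with their activity indicators, therefore remain independent.

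A quiet column with $t\le K$ distinct probed entries is active with conditional probability

$$
\frac{\pi(1-\rho)^t}{1-\pi+\pi(1-\rho)^t}\ \ge\ \pi(1-\rho)^K\ \ge\ \pi e^{-5.05b}\ \ge\ \pi2^{-8b}\ \ge\ \frac{M^{-0.09}}{20}.
$$

Here we used $1-\rho\ge e^{-5\rho}$ on $[0,0.99]$, then $\rho K\le1.01b$, and finally the fact that both $2^b$ and $R$ are at most $M^{0.01}$.

Given also that a quiet column $i$ is active, its unprobed entries are independent Bernoulli$(\rho)$ variables. Their rows carry weight at least $1/2$. The output's loss on $i$ is $X=\sum_vq_vA_{v,i}\in[0,1]$, which therefore has conditional mean at least $\rho/2=1.01\epsilon$. Since $X\le\epsilon+1[X>\epsilon]$, it exceeds $\epsilon$ with conditional probability at least $\epsilon/100$.

So each quiet column independently causes failure with probability at least $\epsilon M^{-0.09}/2000$. For large $J_0$, the conditional probability of success is at most

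$$
\exp\Big(-\frac n4\cdot\frac{\epsilon M^{-0.09}}{2000}\Big)\le\exp\Big(-\frac{M^{0.91}}{80000}\Big)\le0.1.
$$

**Conclusion.** Combining the estimates,

$$
\Pr[\text{success and }\mathcal V]\le\Pr[F\ge N]+\Pr[\text{(P) fails}]+\Pr[\text{success and }\mathcal Q]\le0.24.
$$

Hence $\Pr[\text{success}\mid\mathcal V]\le0.24/0.95<1/3$. Some fixed matrix therefore gives a zero-one instance with mistake bound $C$ on which the success probability is less than $1/3$. ∎

## C Proof of Theorem 3

Use the learner of Appendix B.1 with $H=\emptyset$, $\sigma=1$ and $N=\lfloor C\rfloor\ge C/2$. It has mistake bound $C$. Let $M,n,g$ be as in Appendix B.3, and note that $N\le\epsilon m^2\le M^2/\epsilon$.

Put $r=20(2+\epsilon T/C)$, so that $\log r\le6\log(2+\epsilon T/C)$. Take a needle block and a noise block of rate $\epsilon/r$, each with $n$ columns. Lemma 3 gives

$$
\mathbb EF\le\frac{20T}m+\frac C{20}\le\frac C{10},
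$$

so $\Pr[F\ge N]\le0.2$.

With positive probability, the reduction therefore succeeds while $F<N$. In that case every row has weight at most $\epsilon$, because it contains a needle. Thus $k\ge1/\epsilon$.

Let $b=\lfloor L/(100\log r)\rfloor$. If $M<M_0$ or $b=0$, then $L/\log(2+\epsilon T/C)$ is bounded by a universal constant, and $k\ge1/\epsilon$ proves the claim.

Otherwise Lemma 5 applies. Success, $F<N$ and (P) hold together with probability greater than $1/3-0.2-0.1>0$. On this event, $q$ is not supported on $bg$ rows. Hence

$$
k>bg\ge\frac{L}{1600\,\epsilon\log r}.
$$

Averaging this bound with $k\ge1/\epsilon$ proves the theorem. ∎
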